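\documentclass[10pt,draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\cS{{\mathcal S}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\Cfb{C^{\mathrm{fb}}}
\def\Pe{\bar P_e}

\begin{document}
\title{Capacity-achieving posterior matching for finite-state channels with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior matching is studied for finite-alphabet finite-state channels (FSCs) with noiseless feedback. For every strongly connected unifilar channel with a known initial state, and every capacity-achieving input distribution, a deterministic posterior matching scheme is shown to achieve the feedback capacity. This answers a question left open by Sabag, Permuter and Kashyap. The scheme uses no common randomness and no clean-up phase. Its messages are equally spaced points, and most choices of the offset and the spacing work. Given the input distribution, exact maximum-likelihood (ML) decoding takes $O(n^2)$ arithmetic operations. For a fixed channel of this kind with rational transition probabilities, and a fixed error probability, adding a short clean-up phase gives explicit polynomial-time codes within $O(1/\sqrt n)$ of capacity. Posterior matching is then extended to FSCs whose state is hidden from both terminals. For every input distribution with a finite memory of past inputs, two versions of the scheme meet the random-coding bounds of Shannon and of Gallager up to constant factors, with ML decoding in polynomially many operations. As a consequence, posterior matching achieves the feedback capacity of every FSC with an unknown initial state.
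\end{abstract}

\section{Introduction}\label{sec:intro}
Start with a binary symmetric channel (BSC) with noiseless feedback. Horstein's scheme \cite{Horstein} represents the message by a point of the unit interval, and repeatedly sends the side of the posterior median on which this point lies. Shayevitz and Feder \cite{SF} extended this rule to general memoryless channels, under the name \emph{posterior matching scheme} (PMS). Now give the channel a state, as happens with intersymbol interference, a run-length constraint or burst noise. Different messages may then lead to different states, and one median no longer tells the encoder what to do. We show that posterior matching still achieves capacity. For instance, on every strongly connected unifilar channel, a deterministic PMS conveys one of $M$ messages in $n$ channel uses, at any fixed error probability, with
\begin{equation}\label{eq:intro}
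\log M\ \ge\ n\Cfb-O(\sqrt n).
\end{equation}
Once the input distribution is given, its maximum-likelihood (ML) decoder needs $O(n^2)$ arithmetic operations.

The feedback capacity of a finite-state channel (FSC) is a limit of directed informations \cite{TM,PWG,ShP}. For unifilar channels, whose state can be tracked by the encoder, it is also the value of a dynamic program (DP) \cite{YKT,PCVW}, and it can be bounded using $Q$-graphs \cite{SPP}. The general coding theorems rely on random code-trees, with a decoder that searches over all messages. Simple optimal codes were found one channel at a time, for example for the trapdoor channel \cite{PCVW}, the Ising channel \cite{EP} and a constrained erasure channel \cite{SPKbec}. Low-complexity iterative schemes for channels with memory appear in \cite{OW}. At a fixed rate, polynomial complexity can also be obtained by concatenation, but the cost of the inner code is at least exponential in its length, so this route does not lead to \eqref{eq:intro}.

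Posterior matching has long been the candidate for a general scheme. It was proposed for channels with memory by Anastasopoulos and co-authors \cite{BA,Ana,WA}. Sabag, Permuter and Kashyap \cite{SPK} proved its optimality for binary-input binary-output channels with no consecutive ones in the input. They attached a \emph{history bit} to each message, and used common randomness as in \cite{LE}, randomized splitting of message intervals, and a clean-up phase. Their analysis needs an optimal input distribution that lives on a finite $Q$-graph. They suggested \emph{history states} for other unifilar channels, and recorded the optimality of the PMS for this class as unproved. A construction for general $Q$-graphs is given in \cite{SHP}. The recent survey \cite[Sec.~4.4.3]{survey} still states its rate only informally.

There are three obstacles. The first is that the posterior may keep several separated peaks forever, which can happen even without memory \cite{SF}. We do not try to remove these peaks. Their total width is so small that an equally spaced set of message points, with a generic spacing, misses all the false ones. The second obstacle is that a deterministic PMS reproduces the input distribution only one time instant at a time, so no ergodic theorem applies to it directly. We show that the information density of \emph{any} encoder concentrates if its mean is close to $n\Cfb$. The third obstacle appears when the encoder cannot track the state. The history of a message is then a vector of likelihoods, and a vector-valued posterior has to be matched. We do this exactly, with a bounded number of cuts per channel use.

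Several ingredients are borrowed. History states come from \cite{Ana,SPK}, and our explicit codes use the list-and-clean-up structure of \cite{SPK}. Updating with a power of the likelihood goes back to Zigangirov \cite{Zig} and D'yachkov \cite{Dya} for memoryless channels. In that setting it is also well known that the posterior density has only $O(n)$ pieces. Our vector rounding is the method of Beck and Fiala \cite{BF}, in the unbiased form of Deville and Till\'e \cite{DT}.

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:results} states the results. The schemes are described in Section~\ref{sec:scheme} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:explicit} constructs the explicit codes, and Section~\ref{sec:summary} concludes. Two lemmas and the corollaries are proved in the appendices.

\section{Notation and problem definition}\label{sec:def}
The alphabets $\cX,\cY,\cS$ are finite and carry fixed orders. Logarithms are to base $2$, $H_2$ is the binary entropy, $x^n=(x_1,\dots,x_n)$ and $a^+=\max\{a,0\}$. The length of a set $B\subseteq[0,1)$ is $|B|$, and all integrals are over $[0,1)$.

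In an FSC, given the entire past, $(Y_t,S_t)$ has the law $P(y,s'|X_t,S_{t-1})$. Let $P_{x,y}$ be the matrix whose $(s,s')$ entry is $P(y,s'|x,s)$, and let the row vector $\nu$ be the law of $S_0$. The \emph{forward vector} is
\[
\alpha(x^t,y^t)=\nu P_{x_1,y_1}\cdots P_{x_t,y_t},
\]
and $P(y^t\|x^t)$ is the sum of its entries.

The channel is \emph{unifilar} if $Y_t$ has a law $W(y|X_t,S_{t-1})$ and $S_t=f(S_{t-1},X_t,Y_t)$. In statements about unifilar channels, the initial state $s_0$ is known to both terminals. Each state may then have its own nonempty set of admissible inputs, which all encoders and input distributions must respect. This covers the constrained channels of \cite{SPK}. The channel is \emph{strongly connected} if every state can be reached from every other by admissible transitions of positive probability. The smallest positive value of $W$ is denoted by $W_{\min}$.

\begin{definition}
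An $(n,M)$ \emph{code} consists of maps $x_t(m,y^{t-1})$, for $m\in\{0,\dots,M-1\}$ and $t\le n$, and a decoder that estimates the uniform message from $y^n$. The feedback capacity $\Cfb$ is the supremum of the rates that are achievable with vanishing error probability. For an FSC with an \emph{unknown initial state}, the error probability of the same codes must vanish from every initial state.
\end{definition}

\begin{definition}
An \emph{input distribution with memory $N$} draws $X_t$ from $\pi_t(x|u_{t-1},y^{t-1})$, where $u_0$ is fixed and $u_t=g_t(u_{t-1},x_t,y^t)$ takes at most $N$ values. The dependence on past outputs is unrestricted. For unifilar channels we take $u_t=s_t$.
\end{definition}

Write $\pi(x^n\|y^{n-1})=\prod_t\pi_t(x_t|u_{t-1},y^{t-1})$. Let $\E_\pi$ refer to the joint law $\pi(x^n\|y^{n-1})P(y^n\|x^n)$, and let $P_\pi(y^n)$ be its output marginal. The information density, the directed information and Gallager's function are
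\begin{align*}
\imath_n&=\log\frac{P(Y^n\|X^n)}{P_\pi(Y^n)},\qquad\qquad I_n(\pi)=\E_\pi \imath_n,\\
G_n(\rho,\pi)&=\sum_{y^n}\Big(\sum_{x^n}\pi(x^n\|y^{n-1})P(y^n\|x^n)^{\sigma}\Big)^{1+\rho}.
\end{align*}
Here and below, $\rho\in[0,1]$ and $\sigma=1/(1+\rho)$. For unifilar channels,
\begin{equation}\label{eq:In}
I_n(\pi)=\sum_{t=1}^n I(X_t,S_{t-1};Y_t|Y^{t-1}).
\end{equation}

An \emph{operation} is an arithmetic operation, comparison or integer rounding of real numbers, or one evaluation of $\pi_t$ or $g_t$. Implied constants may depend on the channel and on $\nu$.

\section{Main Results}\label{sec:results}
Except in Theorem~\ref{th:explicit}, the decoder is ML and message $m$ is represented by the point
\begin{equation}\label{eq:points}
\theta_m=(v+m\Delta)\bmod 1 .
\end{equation}
We write $\Pe$ for the error probability averaged over independent uniform $v\in[0,1)$ and $\Delta\in[\frac1{2M},\frac1M]$. These two numbers are design constants. Some pair has error probability at most $\Pe$, and all but a fraction $\sqrt{\Pe}$ of the pairs have error probability at most $\sqrt{\Pe}$.

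\subsection{Unifilar channels}
The scheme for unifilar channels appears in Section~\ref{sec:uni}. It is deterministic and has a parameter $\rho$. The choice $\rho=0$ is plain posterior matching.

\begin{theorem}[Optimality of the PMS]\label{th:uni}
For every strongly connected unifilar channel there is a constant $K$ with the following property. Let $\pi$ be any input distribution, and let $\delta_n=(n\Cfb-I_n(\pi))^+$. If $\gamma>0$ and $\log M\le n\Cfb-2\gamma$, then the PMS with $\rho=0$ satisfies
\begin{equation}\label{eq:main}
\Pe\le \frac{Kn(1+\delta_n)}{\gamma^2}+8\cdot2^{-\gamma}.
\end{equation}
In particular, if $I_n(\pi)/n\to\Cfb$, the PMS achieves every rate below $\Cfb$. Encoding takes $O(n)$ operations and decoding takes $O(n^2)$ operations.
\end{theorem}

No finite $Q$-graph, stationarity or ergodicity is assumed. The maximizer of $I_n$ has $\delta_n=O(1)$, by Lemma~\ref{lem:Cn} below. So does a stationary DP policy that solves the Bellman equation with a bounded value function, as in \cite{PCVW,SPK}. In these cases \eqref{eq:main} gives \eqref{eq:intro}. The order $\sqrt n$ is already necessary for the BSC at error probabilities below $1/2$ \cite{PPV}.

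A positive $\rho$ handles input distributions that need not be optimal.

\begin{theorem}[Gallager's bound]\label{th:tilt}
For every unifilar channel, every input distribution and every $\rho\in[0,1]$, the PMS with parameter $\rho$ satisfies
\[
\Pe\le(8M)^\rho\, G_n(\rho,\pi),
\]
with the same complexity as in Theorem~\ref{th:uni}.
\end{theorem}

Apart from a constant factor, this is the bound for random code-trees \cite{Gallager,PWG}. It yields a proof, for our version of the PMS, of the $Q$-graph rate discussed in \cite{survey}. A $Q$-graph is a finite-state recursion $q_t=\phi(q_{t-1},y_t)$. An input distribution $\pi(x|s,q)$ makes $(S_t,Q_t)$ a Markov chain. Suppose that $(s_0,q_0)$ lies in a closed irreducible class, with stationary law $\mu$. The input distribution is \emph{BCJR-invariant} \cite{SPP} if Bayes' rule takes the state law $\mu(\cdot|q)$ to $\mu(\cdot|\phi(q,y))$ after every output $y$ of positive probability.

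\begin{corollary}[$Q$-graph rates]\label{cor:Q}
For such a BCJR-invariant input distribution, let $R<I(X,S;Y|Q)$, evaluated under $\mu(s,q)\pi(x|s,q)W(y|x,s)$. For all sufficiently small $\rho>0$, the PMS achieves the rate $R$ with exponentially small error probability.
\end{corollary}

The next result removes the real arithmetic and the choice of $(v,\Delta)$. It also accounts for the cost of finding the input distribution.

\begin{theorem}[Explicit codes]\label{th:explicit}
Fix a strongly connected unifilar channel with rational transition probabilities, and fix $\epsilon\in(0,1)$. For all large $n$ there is an $(n,M)$ code with error probability at most $\epsilon$ and $\log M\ge n\Cfb-O(\sqrt n)$ that is constructed, encoded and decoded deterministically in polynomially many bit operations. The degree of the polynomial depends on the channel, and the constants depend on the channel and on $\epsilon$.
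\end{theorem}

\subsection{General finite-state channels}
Here the state is hidden from both terminals, and no connectivity or indecomposability is assumed.

\begin{theorem}[Hidden states]\label{th:fsc}
Consider any FSC, any initial law $\nu$ and any input distribution with memory $N$.
\begin{enumerate}
\item The vector PMS of Section~\ref{sec:vec} is encoded and decoded in $O(Nn^2)$ operations. It uses a shared random seed, and on average over this seed,
\begin{equation}\label{eq:shannon}
\Pe\le\E_\pi\min\{1,\,8M2^{-\imath_n}\}.
\end{equation}
\item The quantized PMS of Section~\ref{sec:quant} uses no seed. It is encoded and decoded in a number of operations polynomial in $n$ and $N$, with a degree that depends on $|\cS|$. For all $\rho\in[0,1]$, it satisfies $\Pe\le2(8M)^\rho G_n(\rho,\pi)$.
\end{enumerate}
\end{theorem}

With $M-1$ in place of $8M$, \eqref{eq:shannon} is a standard form of Shannon's random-coding bound \cite{Shannon}. The seed can be fixed together with $v$ and $\Delta$, which gives a deterministic code.

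\begin{corollary}[Capacity of every FSC]\label{cor:fsc}
Consider any FSC with an unknown initial state, and let $R<\Cfb$. There is an input distribution, with a finite memory that depends on $R$, for which the vector PMS achieves the rate $R$. Its error probability is exponentially small from every initial state, and it uses $O(n^2)$ operations, with a constant that depends on $R$.
\end{corollary}

Theorems~\ref{th:uni}, \ref{th:tilt} and \ref{th:fsc} are proved in Section~\ref{sec:analysis}, Theorem~\ref{th:explicit} in Section~\ref{sec:explicit}, and the corollaries in Appendix~\ref{app:cor}.

\section{The Coding Scheme}\label{sec:scheme}
\subsection{Cells and decoding}\label{sec:cells}
An \emph{encoder} is a sequence of measurable maps $x_t(\theta,y^{t-1})$, defined for all $\theta\in[0,1)$. Message $m$ is sent by running the encoder at $\theta_m$. The likelihood of a point is
\[
L_{y^t}(\theta)=P\big(y^t\,\|\,x^t(\theta,y^{t-1})\big).
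\]
For each of our encoders and each $y^t$, the points of positive likelihood are covered by a short list of disjoint half-open intervals, called \emph{cells}, on each of which $x^t$ is constant. At each time some cells are cut, and then each cell is updated with $O(1)$ operations.

The decoder maintains this list. At time $n$ it finds the most likely cell that contains a message point, and outputs a message in that cell. This is exact ML decoding. The points $v+m\Delta$ form an arithmetic progression in $[0,2)$, so each cell can be tested with $O(1)$ operations.

\subsection{Unifilar channels}\label{sec:uni}
Both terminals compute weights $w_t(s)$, starting from $w_0(s)=\mathbf 1\{s=s_0\}$:
\begin{align}
a_t(s,x)&=w_{t-1}(s)\,\pi_t(x|s,y^{t-1}),\nonumber\\
w_t(s')&=\sum_{(s,x):\,f(s,x,y_t)=s'}a_t(s,x)\,W(y_t|x,s)^\sigma .\label{eq:w}
\end{align}
Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
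w_t(s)=\sum_{x^t:\,s_t=s}\pi(x^t\|y^{t-1})P(y^t\|x^t)^\sigma .
\end{equation}

The encoder holds its history state $s=s_{t-1}$ and a \emph{rank} $r_{t-1}\in[0,w_{t-1}(s))$, where $r_0=\theta$. It transmits the unique $x$ for which
\[
r':=r_{t-1}-\sum_{\tilde x<x}a_t(s,\tilde x)\ \in\ [0,a_t(s,x)).
\]
On receiving $y_t$, it sets $s_t=f(s,x,y_t)$ and
\begin{equation}\label{eq:rank}
r_t=W(y_t|x,s)^\sigma\, r'+\sum_{\substack{(\tilde s,\tilde x)<(s,x):\\ f(\tilde s,\tilde x,y_t)=s_t}}a_t(\tilde s,\tilde x)\,W(y_t|\tilde x,\tilde s)^\sigma ,
\end{equation}
with pairs ordered lexicographically. After an output of probability zero, the encoder continues arbitrarily. With one state and $\rho=0$, the ratio $r_t/w_t$ is the posterior distribution function at $\theta$, and we recover the scheme of \cite{SF}.

\begin{lemma}[Matching]\label{lem:match}
At most $|\cS|(|\cX|-1)$ cuts are made at time $t$, and their positions are determined by $y^{t-1}$. For all $s,x$ and all outputs,
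\begin{align}
\int \mathbf 1\{s_{t-1}=s,\ x_t=x\}\,L_{y^{t-1}}(\theta)^\sigma d\theta&=a_t(s,x),\label{eq:match1}\\
\int L_{y^n}(\theta)^\sigma d\theta&=\sum_{x^n}\pi(x^n\|y^{n-1})P(y^n\|x^n)^\sigma.\label{eq:match2}
\end{align}
\end{lemma}
\begin{proof}
Fix the outputs and discard the cells of zero likelihood. We claim that $\theta\mapsto(s_t,r_t)$ is a bijection from the union of the cells onto $\bigcup_s\{s\}\times[0,w_t(s))$. We also claim that on each cell $r_t$ is affine, with slope $L_{y^t}(\theta)^\sigma$.

Both claims hold at $t=0$. At time $t$, each interval $[0,w_{t-1}(s))$ is divided by at most $|\cX|-1$ points into pieces of lengths $a_t(s,x)$. By the induction hypothesis, each division point has at most one preimage, and we cut there. Equation \eqref{eq:rank} scales the piece $(s,x)$ by $W(y_t|x,s)^\sigma$, and lays the pieces with the same new state end to end. By \eqref{eq:w}, they fill $[0,w_t(s'))$. This proves the claims.

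Changing variables from $\theta$ to the rank gives \eqref{eq:match1} and $\int L_{y^n}^\sigma=\sum_sw_n(s)$. Now apply \eqref{eq:unroll}.
\end{proof}

Let $\rho=0$, and let the encoder be run at a uniform point $\Theta$. By \eqref{eq:unroll} and \eqref{eq:match1}, for each $t$ the tuple $(S_{t-1},X_t,Y^t)$ has the law prescribed by $\pi$. Therefore
\begin{equation}\label{eq:sameI}
I(\Theta;Y^n)=\sum_{t=1}^nI(X_t,S_{t-1};Y_t|Y^{t-1})=I_n(\pi).
\end{equation}
The whole path $(X^n,Y^n)$ need not have the prescribed law.

\begin{remark}\label{rem:spacing}
The spacing in \eqref{eq:points} matters. Take $\cX=\{0,1,2,3\}$, $Y=X\bmod2$ and the uniform input distribution, which achieves capacity. For $\theta<1/2$, the points $\theta$ and $\theta+1/2$ produce the same outputs forever. With the points $m/M$ and even $M$, the error probability is thus at least $1/2$. This is an instance of the fixed-point phenomenon in \cite{SF}.
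\end{remark}

\subsection{Hidden states: the vector PMS}\label{sec:vec}
The cells now form a partition of $[0,1)$. Cell $B_j$ stores the memory value $u_j$ and the forward vector $\alpha_j$ of its input history. Under a uniform prior, $|B_j|\alpha_j(s)$ is proportional to the posterior probability that the point lies in $B_j$ and the state is $s$.

At time $t$, cell $B_j$ is divided among the inputs in proportions $p_j(x)$. We require that
\begin{equation}\label{eq:vecmatch}
\sum_{j:\,u_j=u}p_j(x)\,|B_j|\alpha_j=\pi_t(x|u,y^{t-1})\sum_{j:\,u_j=u}|B_j|\alpha_j\qquad\text{for all }u,x .
\end{equation}
This says that the input has the desired law even after conditioning on the hidden state. The choice $p_j=\pi_t(\cdot|u_j,y^{t-1})$ satisfies \eqref{eq:vecmatch}, but it produces exponentially many cells. The following lemma, proved in Appendix~\ref{app:round}, avoids this.

\begin{lemma}[Rounding]\label{lem:round}
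Let $c_1,\dots,c_J\in\mathbb R^{\cS}$ and let $p$ be a pmf on $\cX$. With $O(J)$ operations and $O(J)$ independent uniform random numbers, one can generate pmfs $p_1,\dots,p_J$ such that $\E p_j=p$ for every $j$ and, for every outcome,
\[
\sum_jp_j(x)c_j=p(x)\sum_jc_j\quad\text{for all }x,\qquad\quad \sum_j\big(|\mathrm{supp}\,p_j|-1\big)\le|\cS|(|\cX|-1).
\]
\end{lemma}

Both terminals apply the lemma separately for each $u$, with $c_j=|B_j|\alpha_j$ and $p=\pi_t(\cdot|u,y^{t-1})$. Each time instant has its own independent portion of the seed. At most $N|\cS|(|\cX|-1)$ cuts are made per channel use. There are thus $O(Nn)$ cells, and the total cost is $O(Nn^2)$.

\begin{lemma}[Vector matching]\label{lem:vec}
For every seed and every $y^n$, we have $\int L_{y^n}=P_\pi(y^n)$. If the point is uniform and the seed is random, then $(X^n,Y^n)$ has the law $\pi(x^n\|y^{n-1})P(y^n\|x^n)$.
\end{lemma}
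\begin{proof}
Fix $y^n$, and let $b_t(u)=\sum_{j:u_j=u}|B_j|\alpha_j$ after $t$ steps. By \eqref{eq:vecmatch},
\[
b_t(u')=\sum_{(u,x):\,g_t(u,x,y^t)=u'}\pi_t(x|u,y^{t-1})\,b_{t-1}(u)P_{x,y_t}.
\]
Hence $b_t(u)=\sum_{x^t:u_t=u}\pi(x^t\|y^{t-1})\alpha(x^t,y^t)$. Summing over $u$ and over the entries proves the first claim.

Along the same $y^n$, let $\ell(x^t)$ be the length of the set of points with input history $x^t$. The rounding is unbiased and uses fresh random numbers. Given the earlier portions of the seed, the mean of $\ell(x^t)$ is therefore $\ell(x^{t-1})\pi_t(x_t|u_{t-1},y^{t-1})$. Thus $\E\ell(x^n)=\pi(x^n\|y^{n-1})$. Given the seed, the pair $(x^n,y^n)$ has probability $\ell(x^n)P(y^n\|x^n)$, and the second claim follows.
\end{proof}

\subsection{Hidden states: the quantized PMS}\label{sec:quant}
The seed can be avoided at the price of more cells. Set $\tilde\alpha_0=\nu$. Obtain $\tilde\alpha_t$ from $\tilde\alpha_{t-1}P_{x_t,y_t}$ by rounding each positive entry down to an integer power of $2^{1/n}$. By induction, for $t\le n$ and entry by entry,
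\begin{equation}\label{eq:sandwich}
2^{-t/n}\alpha(x^t,y^t)\le\tilde\alpha_t\le\alpha(x^t,y^t).
\end{equation}
The positive entries lie between $2^{-O(n)}$ and $1$, so each entry takes $O(n^2)$ values.

The history state of a point is now $(u_t,\tilde\alpha_t)$. The points with a given history state have the same posterior density up to a factor of two. At time $t$, this set of points is divided from left to right into $|\cX|$ parts, with lengths proportional to $\pi_t(\cdot|u_{t-1},y^{t-1})$. This takes at most $|\cX|-1$ cuts per history state, so there are $O(Nn^{2|\cS|+1})$ cells.

The next history state is a function of the present one, of $x_t$ and of $y^t$. By induction, the points with a given history state have total length $\sum\pi(x^t\|y^{t-1})$, summed over the $x^t$ that lead to it. Together with \eqref{eq:sandwich}, this gives, for every $\sigma\in[\frac12,1]$,
\begin{equation}\label{eq:quant}
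\int L_{y^n}^\sigma\le2^\sigma\sum_{x^n}\pi(x^n\|y^{n-1})P(y^n\|x^n)^\sigma .
\end{equation}

\section{PMS Analysis: Proofs of Theorems~\ref{th:uni}, \ref{th:tilt} and \ref{th:fsc}}\label{sec:analysis}
\subsection{Preliminaries}
Equally spaced message points are almost as good as independent ones.

\begin{lemma}\label{lem:points}
For any encoder, let $Y^n$ be the output when it is run at a uniform point $\Theta$. Then
\begin{align}
\Pe&\le\E\min\Big\{1,\ 8M\frac{\int L_{Y^n}}{L_{Y^n}(\Theta)}\Big\},\label{eq:b1}\\
\Pe&\le(8M)^\rho\sum_{y^n}\Big(\int L_{y^n}^\sigma\Big)^{1+\rho}.\label{eq:b2}
\end{align}
\end{lemma}
\begin{proof}
Fix the transmitted message $m$. The point $\Theta=\theta_m$ is uniform and independent of $\Delta$. The encoder depends on $(m,v,\Delta)$ only through $\Theta$, so $(\Theta,Y^n)$ is independent of $\Delta$. An error requires another message point to lie in
\[
B=\{\theta:\ L_{Y^n}(\theta)\ge L_{Y^n}(\Theta)\}.
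\]
The other message points are among the points $\Theta\pm k\Delta\bmod1$ with $1\le k<M$.

The variable $k\Delta$ has density $2M/k$ on $[\frac k{2M},\frac kM]\subset(0,1)$. At a given $z\in(0,1)$, only the integers $k\in[Mz,2Mz]$ contribute. If $j$ is the least of them, there are at most $j+1$ of them, so their densities sum to at most $2M(j+1)/j\le4M$. Counting both signs, the expected number of other message points in $B$, given $(\Theta,Y^n)$, is at most $8M|B|$. Hence
\[
\Pe\le\E\min\{1,8M|B|\}.
\]
By Markov's inequality, $|B|\le L_{Y^n}(\Theta)^{-\sigma}\int L_{Y^n}^\sigma$. The case $\sigma=1$ gives \eqref{eq:b1}. For \eqref{eq:b2}, use $\min\{1,z\}\le z^\rho$, note that $(\Theta,Y^n)$ has density $L_{y^n}(\theta)$, and use $1-\rho\sigma=\sigma$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:tilt} and \ref{th:fsc}]
Theorem~\ref{th:tilt} follows from \eqref{eq:b2} and \eqref{eq:match2}. For the first part of Theorem~\ref{th:fsc}, apply \eqref{eq:b1} for each seed, and average using Lemma~\ref{lem:vec}. The second part follows from \eqref{eq:b2} and \eqref{eq:quant}. The operation counts follow from the numbers of cells found in Section~\ref{sec:scheme}. The unifilar encoder needs only \eqref{eq:w} and \eqref{eq:rank}, which cost $O(1)$ operations per channel use.
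\end{proof}

For a unifilar channel, let $C_n(s)=\max_\pi I_n(\pi)$ when the initial state is $s$. The next lemma is proved in Appendix~\ref{app:Cn}.

\begin{lemma}\label{lem:Cn}
If the channel starts at $s$ and each $X_t$ is a function of $Y^{t-1}$ and a message variable $\Theta$ with an arbitrary law, then $I(\Theta;Y^n)\le C_n(s)$. If the channel is strongly connected, there are constants $C$ and $K_0$ such that $|C_n(s)-nC|\le K_0$ for all $n$ and $s$.
\end{lemma}

\subsection{Analysis}
The core of the proof is that a nearly optimal encoder has a concentrated information density. Knowing the current input and state cannot raise the expected future information much above the optimum. Since the average is already close to the optimum, the present cannot be strongly correlated with the future.

\begin{lemma}\label{lem:var}
For every strongly connected unifilar channel there is a constant $K$ with the following property. Run any encoder at a uniform point $\Theta$, and let
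\[
Z=\log\frac{L_{Y^n}(\Theta)}{\int L_{Y^n}},\qquad\delta=\big(nC-I(\Theta;Y^n)\big)^+.
\]
Then $\E(Z-nC)^2\le Kn(1+\delta)$.
\end{lemma}
\begin{proof}
Let $p$ denote probabilities under this encoder, and let $A_t=(S_{t-1},X_t)$. Define
\[
\xi_t=\log\frac{W(Y_t|X_t,S_{t-1})}{p(Y_t|Y^{t-1})}-C,\qquad R_t=\E\Big[\sum_{j=t+1}^n\xi_j\ \Big|\ A_t,Y^t\Big].
\]
Then $Z-nC=\sum_t\xi_t$. On the event $\{A_t=a,\ Y^t=y^t\}$,
\begin{align*}
R_t&=I(\Theta;Y_{t+1}^n|A_t=a,Y^t=y^t)-(n-t)C+D\big(p_{Y_{t+1}^n|a,y^t}\,\big\|\,p_{Y_{t+1}^n|y^t}\big)\\
&\le K_0+\log\frac1{p(a|y^t)}\ =:\ D_t .
\end{align*}
Indeed, $(a,y^t)$ determines $S_t$, so Lemma~\ref{lem:Cn} bounds the mutual information. The divergence is bounded using $p(y_{t+1}^n|y^t)\ge p(a|y^t)\,p(y_{t+1}^n|a,y^t)$. In the other direction, Lemma~\ref{lem:Cn} gives
\begin{equation}\label{eq:ER}
\E R_t=I(\Theta;Y^n)-I(\Theta;Y^t)-(n-t)C\ \ge\ -\delta-K_0 .
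\end{equation}

Let $b=C+\log(1/W_{\min})$. Almost surely,
\begin{equation}\label{eq:xi}
0\le\xi_t+b\le\log\frac1{W_{\min}}+\log\frac1{p(Y_t|Y^{t-1})}.
\end{equation}
Consequently,
\begin{align*}
\E\Big[\xi_t\sum_{j>t}\xi_j\Big]&\stackrel{(a)}=\E[(\xi_t+b)R_t]-b\,\E R_t\\
&\stackrel{(b)}\le\E[(\xi_t+b)D_t]+b(\delta+K_0),
\end{align*}
where:
\begin{itemize}
\item[(a)] holds because $\xi_t$ is a function of $(A_t,Y^t)$;
\item[(b)] uses $R_t\le D_t$, $\xi_t+b\ge0$ and \eqref{eq:ER}.
\end{itemize}
Every pmf on $k$ points satisfies $\sum_i p_i\log^2p_i\le2k$. Hence, using \eqref{eq:xi}, both $\E\xi_t^2$ and $\E D_t^2$ are bounded by constants of the channel. By the Cauchy--Schwarz inequality, so is $\E[(\xi_t+b)D_t]$. Expanding $(\sum_t\xi_t)^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uni}]
Suppose that $\log M\le nC-2\gamma$. By \eqref{eq:b1},
\[
\Pe\le\Pr[Z<nC-\gamma]+8\cdot2^{-\gamma}.
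\]
Equation \eqref{eq:sameI}, Lemma~\ref{lem:var} and Chebyshev's inequality now give \eqref{eq:main}, with $C$ in place of $\Cfb$. Applying this to the maximizers of $I_n$ shows that $\Cfb\ge C$. Fano's inequality and Lemma~\ref{lem:Cn} show that $\Cfb\le C$. Thus $C=\Cfb$, in agreement with \cite{PCVW}. The complexity was established above.
\end{proof}

\section{DP formulation and explicit codes: Proof of Theorem~\ref{th:explicit}}\label{sec:explicit}
We may assume that $C>0$. The code has a PMS phase of length $n$ and a clean-up phase of length $O(\log^2n)$. For a prescribed blocklength $n'$, take $n=n'-\lceil\sqrt{n'}\rceil$ and ignore the unused channel uses.

\subsection{The input distribution}
We use the finite-horizon form of the DP in \cite{YKT,PCVW}. Let $J_k(z)$ be the maximum of the sum \eqref{eq:In} over $k$ steps, when $S_0$ has law $z$ and is known only to the encoder. Let $F_k(z,p)$ be the same maximum with $\pi_1=p$ fixed. Then $J_0=0$ and
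\[
J_k(z)=\max_pF_k(z,p),\qquad F_k(z,p)=I(X_1,S_0;Y_1)+\sum_y\Pr[Y_1=y]\,J_{k-1}(z^y),
\]
where $z^y$ is the law of $S_1$ given $Y_1=y$.

The objective equals $H(Y^k)-\sum_tH(Y_t|X_t,S_{t-1})$, and the subtracted sum is linear in the law of the path. Change the law of $(S_0,X_1)$ by $\eta\le1/2$ in total variation, keeping $\pi_2,\dots,\pi_k$ fixed. The law of the path then changes by at most $\eta$, so the objective changes by at most $2\eta k\log|\cY|+H_2(\eta)$. This bound passes to the maxima $F_k$ and $J_k$.

Restrict $z$ and $p$ to the grid of probabilities that are multiples of $n^{-3}$. For $k\le n$, moving to a nearest grid point costs $O(n^{-2})$. Run backward induction on this grid, evaluating the rewards to accuracy $n^{-2}$. In polynomial time, this gives all values of $F_k$ and $J_k$ on the grid to within $O(1/n)$.

At time $t$, round the posterior $z=w_{t-1}/\sum_sw_{t-1}(s)$ to the grid and use the stored maximizer. This choice is within $O(1/n)$ of maximizing $F_{n-t+1}(z,\cdot)$. Summing the losses gives
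\[
I_n(\pi)\ge C_n(s_0)-O(1)=nC-O(1).
\]
The computation also gives $nC$ to within $O(1)$. By Lemma~\ref{lem:var}, we can therefore compute a power of two $M$ with $\log M=nC-O(\sqrt n)$ and $\Pr[Z<\log M]\le\epsilon/2$.

\subsection{Phase I: PMS}
Run the scheme of Section~\ref{sec:uni} with $\rho=0$ at the point $m/M$. Let $T_m=[m/M,(m+1)/M)$. Call message $m$ \emph{heavy} at time $t$ if $T_m$ lies within one cell and
\[
\frac{L_{y^t}(m/M)}{M\,P_\pi(y^t)}\ge n^{-2}.
\]
The left side is then the posterior probability of $T_m$ under a uniform prior on $[0,1)$. So at most $n^2$ messages are heavy at any time. Both terminals form the list of all messages that are heavy at some time. It has $O(n^3)$ entries, which can be read off from the cells.

Suppose that $m$ first becomes heavy at $y^t$. Then $L_{y^t}$ is constant on $T_m$, so $y^t$ has the same probability for every point of $T_m$. The probability that the true message is listed is therefore unchanged if its point is drawn uniformly from $T_m$. We may thus assume that $\Theta$ is uniform on $[0,1)$.

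The true message can then be missed in two ways. First, its interval may never be cut, and not be heavy at time $n$. This implies $Z<\log M$. Second, its interval may be cut for the first time at some step $t$, while it is not heavy at time $t-1$. Given $y^{t-1}$, Lemma~\ref{lem:match} shows that fewer than $|\cS||\cX|$ intervals are of this kind. Each has posterior probability below $n^{-2}$. The probability of a miss is therefore at most $\epsilon/2+|\cS||\cX|/n$.

Let $d$ be a common denominator of $W$. All weights and likelihoods, and the coefficients of the affine maps $\theta\mapsto r_t$, are multiples of $(dn^3)^{-t}$. The endpoints of the cells are ratios of such numbers. Phase I can thus be carried out exactly with numbers of $O(n\log n)$ bits.

\subsection{Phase II: Clean-up}
The encoder now sends the position of its message in the list, which takes $O(\log n)$ bits. The encoder knows the state, but the decoder does not. We first find a fixed-length code for one bit that errs with probability at most $1/4$, for both bit values and from every state.

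For each state $s$, take the PMS of length $\ell$ for an input distribution attaining $C_\ell(s)$, and denote its likelihood by $L^s$. Draw independent uniform points $\theta_{s,\beta}$, for $s\in\cS$ and $\beta\in\{0,1\}$. To send $\beta$ from state $s$, run the PMS for $s$ at $\theta_{s,\beta}$. The decoder looks for a unique pair $(s',\beta')$ such that
\[
L^{s'}_{Y^\ell}(\theta_{s',\beta'})>2^{\ell C/2}\int L^{s'}_{Y^\ell}.
\]
By Lemma~\ref{lem:var}, the true pair passes this test with probability tending to $1$. Every other point is independent of $Y^\ell$, so it passes with probability at most $2^{-\ell C/2}$. The sum of the $2|\cS|$ error probabilities thus has mean tending to $0$. Fix $\ell$ and points for which this sum is at most $1/4$. The resulting code is a finite table that depends only on the channel.

Send each bit $\lceil8\ln n\rceil$ times with this code, and decode by majority. By the Azuma--Hoeffding inequality, each bit is wrong with probability at most $1/n$. Phase II has length $O(\log^2n)$, and the overall error probability is at most $\epsilon/2+O((\log n)/n)$. This is below $\epsilon$ for large $n$. \hfill$\blacksquare$

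\section{Summary and concluding remarks}\label{sec:summary}
Posterior matching with history states was shown to achieve the feedback capacity of all strongly connected unifilar channels. For each such channel with rational transition probabilities, it gives explicit codes whose complexity is polynomial in the inverse of the gap to capacity. Matching forward vectors extends the principle to arbitrary FSCs with an unknown initial state.

The decoders here select one of finitely many message points. They do not locate a continuous message point within a single short interval, as in \cite{SF}. Remark~\ref{rem:spacing} shows that this stronger property needs further assumptions. For hidden states, we have not bounded the memory required at a given gap to capacity, or the cost of finding the input distribution. Identifying the hidden-state channels for which Theorem~\ref{th:explicit} remains true is left open.

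\appendices
\section{Proof of Lemma~\ref{lem:Cn}}\label{app:Cn}
The pair $(S_{t-1},X_t)$ is a function of $(\Theta,Y^{t-1})$, so $I(\Theta;Y^n)=\sum_tI(X_t,S_{t-1};Y_t|Y^{t-1})$. Let $\pi_t$ be the conditional law of $X_t$ given $(S_{t-1},Y^{t-1})$. By induction, $\pi$ induces the same law of $(S_{t-1},X_t,Y^t)$ for each $t$. Hence $I(\Theta;Y^n)=I_n(\pi)\le C_n(s)$. By \eqref{eq:sameI}, some encoder attains $C_n(s)$.

Define $\underline c_n=\min_sC_n(s)$ and $\overline c_n=\max_sC_n(s)+\log|\cS|$. Run an optimal encoder for $m$ steps at a point $\Theta_1$. Then run the optimal $n$-step encoder for the state $S_m$ at an independent point $\Theta_2$. Since
\[
I(\Theta_1,\Theta_2;Y^{m+n})\ge I(\Theta_1;Y^m)+I(\Theta_2;Y_{m+1}^{m+n}|\Theta_1,Y^m),
\]
the sequence $\underline c_n$ is superadditive. For any encoder,
\[
I(\Theta;Y^{m+n})\le I(\Theta;Y^m)+\log|\cS|+I(\Theta;Y_{m+1}^{m+n}|S_m,Y^m),
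\]
so the sequence $\overline c_n$ is subadditive.

It remains to compare two initial states $s$ and $s^*$. Starting from $s$, always send the first input of a shortest path from the current state to $s^*$. The hitting time $\tau$ satisfies $\E\tau\le|\cS|W_{\min}^{-|\cS|}$. This stage does not involve $\Theta$, and $\tau$ is a stopping time of the outputs. From time $\tau$ on, run the optimal $n$-step encoder for $s^*$. Dropping its last $\min\{\tau,n\}$ outputs loses at most $\tau\log|\cY|$ bits. Therefore
\[
C_n(s)\ge C_n(s^*)-\E\tau\,\log|\cY|,
\]
and $\overline c_n-\underline c_n$ is bounded by a constant $K_0$.

By Fekete's lemma, $\underline c_n/n$ and $\overline c_n/n$ have a common limit $C$, and $\underline c_n\le nC\le\overline c_n$. The number $C_n(s)$ lies in the same interval. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
Let $\kappa=|\cS|(|\cX|-1)$, and start with $p_j=p$ for all $j$. Suppose that $\sum_j(|\mathrm{supp}\,p_j|-1)>\kappa$. Then there are $\kappa+1$ linearly independent directions, each of which transfers mass between two positive entries of one $p_j$.

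Along these directions, the required identity for the last input follows from the identities for the other inputs. Only $\kappa$ scalar constraints remain, so some nonzero combination $h$ of the directions preserves them all. The entries of $h$ sum to zero, so both signs occur.

Let $\lambda_+$ and $\lambda_-$ be the largest steps along $h$ and $-h$ that keep all entries nonnegative. Both are positive and finite. Move by $\lambda_+h$ with probability $\lambda_-/(\lambda_++\lambda_-)$, and by $-\lambda_-h$ otherwise. The move has mean zero and preserves the identities. It creates a new zero entry, and zero entries stay zero.

The procedure stops after at most $J|\cX|$ moves, and then the pmfs have all the stated properties. Each move solves a linear system of fixed size and changes a bounded number of entries. \hfill$\blacksquare$

\section{Proofs of the corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:Q}]
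By Jensen's inequality,
\[
G_n(\rho,\pi)=\E_\pi\Big[\big(\E_\pi[2^{-\rho\sigma\imath_n}\,|\,Y^n]\big)^{1+\rho}\Big]\le\E_\pi2^{-\rho\imath_n}.
\]
Let $\mu(y|q)$ be the stationary conditional output law. If $S_0$ were drawn from $\mu(\cdot|q_0)$, BCJR-invariance would make the output law equal to $\prod_t\mu(y_t|q_{t-1})$. This product is therefore at least $\mu(s_0|q_0)P_\pi(y^n)$, and
\[
\imath_n\ge\log\mu(s_0|q_0)+\sum_{t=1}^n\log\frac{W(Y_t|X_t,S_{t-1})}{\mu(Y_t|Q_{t-1})}.
\]
The summands are bounded, and their stationary mean is $I:=I(X,S;Y|Q)$. By the Poisson equation of the finite irreducible chain, the sum equals $nI+O(1)$ plus a martingale with bounded increments. Hoeffding's lemma gives $G_n(\rho,\pi)\le K'2^{-n(\rho I-K'\rho^2)}$ for a constant $K'$. Apply Theorem~\ref{th:tilt} with $0<\rho<\min\{1,(I-R)/K'\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fsc}]
Following \cite{PWG,ShP}, let $\Gamma_k=\max_\pi\min_sI_k(\pi;s)$. Here $I_k(\pi;s)$ is the directed information from the initial state $s$, and $\pi$ may depend on all past inputs and outputs.

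A code of length $k$ induces such a $\pi$, namely the fraction of messages whose inputs along $y^{k-1}$ are $x^k$. This $\pi$ does not depend on $s$, and $I_k(\pi;s)$ is the mutual information between the message and the outputs. Fano's inequality gives $\Cfb\le\liminf_k\Gamma_k/k$. Hence there are $k$ and $\eta>0$ with
\[
\Gamma_k-\log|\cS|\ge k(R+3\eta).
\]

Restart a maximizer of $\Gamma_k$ every $k$ steps. This input distribution only remembers the inputs of the current block, so its memory is at most $|\cX|^k$. Take $\nu$ uniform and $n=bk$; other lengths are handled by padding. Let $T=(S_0,S_k,\dots,S_{bk})$. Since $P(Y^n\|X^n)\ge P(Y^n,T\|X^n)$,
\[
\imath_n\ge\log\frac{P(Y^n,T\|X^n)}{P_\pi(Y^n,T)}+\log P_\pi(T|Y^n)=\sum_{j=1}^b\zeta_j+\log P_\pi(T|Y^n).
\]
Here $\zeta_j$ is $\log\big[P(y^k,s'\|x^k,s)/P_\pi(y^k,s'|s)\big]$, evaluated at the inputs, outputs and boundary states of block $j$.

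Given the past, with block $j$ starting at $s$, the mean of $\zeta_j$ is $I_k(\pi;s)$ plus an average divergence between two conditional laws of $s'$. It is therefore at least $\Gamma_k$. Each $\zeta_j$ takes values in a fixed finite set. By Azuma's inequality, $\sum_j\zeta_j\ge b\Gamma_k-n\eta$ outside an event of exponentially small probability. Moreover, $T$ takes $|\cS|^{b+1}$ values, so
\[
\Pr\big[\log P_\pi(T|Y^n)<-(b+1)\log|\cS|-n\eta\big]\le2^{-n\eta}.
\]
Outside these two events, $\imath_n\ge n(R+\eta)-\log|\cS|$.

For $M=\lceil2^{nR}\rceil$, the bound \eqref{eq:shannon} is thus exponentially small. Fix a seed and a pair $(v,\Delta)$ that meet it. Since $\nu$ is uniform, the error probability from each initial state is at most $|\cS|$ times this bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Horstein} M. Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 9, no. 3, 1963.
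\bibitem{SF} O. Shayevitz and M. Feder, ``Optimal feedback communication via posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{TM} S. Tatikonda and S. Mitter, ``The capacity of channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 1, 2009.
\bibitem{PWG} H. H. Permuter, T. Weissman and A. J. Goldsmith, ``Finite state channels with time-invariant deterministic feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 2, 2009.
\bibitem{ShP} B. Shrader and H. H. Permuter, ``Feedback capacity of the compound channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.
\bibitem{YKT} S. Yang, A. Kav\v{c}i\'c and S. Tatikonda, ``Feedback capacity of finite-state machine channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 3, 2005.
\bibitem{PCVW} H. H. Permuter, P. Cuff, B. Van Roy and T. Weissman, ``Capacity of the trapdoor channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 7, 2008.
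\bibitem{SPP} O. Sabag, H. H. Permuter and H. D. Pfister, ``A single-letter upper bound on the feedback capacity of unifilar finite-state channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 3, 2017.
\bibitem{EP} O. Elishco and H. H. Permuter, ``Capacity and coding for the Ising channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 9, 2014.
\bibitem{SPKbec} O. Sabag, H. H. Permuter and N. Kashyap, ``The feedback capacity of the $(1,\infty)$-RLL input-constrained erasure channel,'' arXiv:1503.03359, 2015.
\bibitem{OW} J. M. Ooi and G. W. Wornell, ``Fast iterative coding techniques for feedback channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 7, 1998.
\bibitem{BA} J. H. Bae and A. Anastasopoulos, ``A posterior matching scheme for finite-state channels with feedback,'' in \emph{Proc. IEEE ISIT}, 2010.
\bibitem{Ana} A. Anastasopoulos, ``A sequential transmission scheme for unifilar finite-state channels with feedback based on posterior matching,'' in \emph{Proc. IEEE ISIT}, 2012.
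\bibitem{WA} J. Wu and A. Anastasopoulos, ``Zero-rate achievability of posterior matching schemes for channels with memory,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{SPK} O. Sabag, H. H. Permuter and N. Kashyap, ``Feedback capacity and coding for the BIBO channel with a no-repeated-ones input constraint,'' arXiv:1701.06174, 2017.
\bibitem{LE} C. T. Li and A. El Gamal, ``An efficient feedback coding scheme with low error probability for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 6, 2015.
\bibitem{SHP} O. Sabag, B. Huleihel and H. H. Permuter, ``Graph-based encoders and their performance for finite-state channels with feedback,'' \emph{IEEE Trans. Commun.}, vol. 68, no. 4, 2020.
\bibitem{survey} D. Tsur, O. Sabag, N. Kashyap, H. Permuter and G. Kramer, ``Directed information: Estimation, optimization and applications in communications and causality,'' arXiv:2602.09711, 2026.
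\bibitem{Zig} K. Sh. Zigangirov, ``Upper bounds for the error probability for channels with feedback,'' \emph{Probl. Inf. Transm.}, vol. 6, no. 2, 1970.
\bibitem{Dya} A. G. D'yachkov, ``Upper bounds on the error probability for discrete memoryless channels with feedback,'' \emph{Probl. Inf. Transm.}, vol. 11, no. 4, 1975.
\bibitem{BF} J. Beck and T. Fiala, ```Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol. 3, no. 1, 1981.
\bibitem{DT} J.-C. Deville and Y. Till\'e, ``Efficient balanced sampling: The cube method,'' \emph{Biometrika}, vol. 91, no. 4, 2004.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 8, 2011.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Shannon} C. E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inf. Control}, vol. 1, no. 1, 1957.
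\end{thebibliography}
\end{document}
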